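# Predictability and Fairness in Load Aggregation with Discontinuous Pricing and Marginally Stable Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Load aggregation is predictable when the long-run averages of prices and power outputs do not depend on the initial state. The standard guarantees need contraction and continuity, but prices obtained by optimisation are typically discontinuous. We consider agents with finitely many actions, whose response probabilities are piecewise Lipschitz and bounded away from zero. Their actions drive a controllable linear system through an arbitrary static non-linearity, such as the alternating-current power flow. The price is any bounded semialgebraic function of the state. We assume that the poles of the linear system are algebraic numbers, as they are whenever its coefficients are rational.

If the linear system is Schur stable, we prove that the closed loop has a unique, exponentially attractive invariant measure and is predictable from every initial state. The same conclusions, without the rate, hold for marginally stable systems, provided that no pole is a root of unity and the closed loop satisfies an exponential moment bound. The main tool is an exponential anti-concentration inequality for polynomials of a linear system whose inputs may be biased adversarially.

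## I. Introduction

A load aggregator broadcasts a price to distributed energy resources (DERs), measures their random response through the network, and updates the price. A participant can value a contract with the aggregator only if its long-run treatment is independent of how the loop was started. Mareček, Roubalík, Ghosh, Shorten and Wirth [1], following Fioravanti et al. [2], formalise this as *predictability* and obtain it from unique ergodicity.

The positive result of [1] concerns incrementally input-to-state stable (iISS) controllers and Dini continuous probabilities. The negative result concerns linear controllers with a pole at a root of unity, such as the proportional-integral (PI) controller. Two questions remain.

- **(a) Is optimisation-based pricing predictable?** The conclusions of [1] ask about alternating-current optimal power flow (ACOPF) and model-predictive control (MPC) with stability constraints. Such controllers jump when the optimiser switches between solutions, so an arbitrarily faint trace of the initial state can change the price by a fixed amount.
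- **(b) What happens for the other poles on the unit circle?** A controller with such a pole is not iISS, but the negative result does not apply either.

We address both questions for controllers whose memory is a controllable linear system with algebraic poles, driven by the agents' actions. The agents' probabilities must be piecewise Lipschitz and bounded away from zero.

For (a), when the memory is Schur stable, *every* bounded semialgebraic pricing rule is predictable. The optimisation problem needs no stability constraint, convexity or non-degeneracy.

For (b), marginally stable poles that are not roots of unity do no harm, provided the closed loop satisfies an exponential moment bound. Such a controller never forgets its initial state under a fixed input sequence, yet the closed loop does.

## II. Related Work

Unique ergodicity of ensembles was established for stable linear controllers in [2] and studied for non-linear ones in [1], [3]. These works use contraction, in the tradition of Barnsley et al. [6]. They allow continuous agent states, and [1], [3] allow non-linear memory, so our theorem does not contain theirs. Difonzo, Roubalík and Mareček [4] treat maps that jump across one smooth switching surface. They use Filippov invariant measures and assume a matching condition between the invariant measures on the two sides.

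Iterated function systems with discontinuous probabilities are listed as an open direction in [5, Section 8.3]. Jaroszewska [8] proved an existence result for piecewise constant probabilities. The theory of non-regular $g$-measures [9], [10] gives criteria that require the set of discontinuities to be small for the dynamics. Our task is to prove such smallness, although the controller may steer towards its own discontinuities. Without contraction, place-dependent walks have been studied for translations of tori, where both uniqueness [11] and non-uniqueness [12] occur.

Our anti-concentration inequality is of Littlewood–Offord type. The geometric versions in [14], [15] allow more general coefficients but require independent signs. We need the adaptively biased sources of Santha and Vazirani [13].

Several ideas in the proofs are borrowed:

- the separation of algebraic sums, from Garsia [16];
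- rounding a linear recurrence to integers, as in Erdős [17];
- passing to an absolute value in which an eigenvalue expands, from Tits [18];
- escaping a hypersurface scale by scale, as in [19];
- exploiting the randomness left inside a small cell, as in Hochman [20];
- asymptotic coupling [21].

## III. Notation, Preliminaries and Our Model

The letters $C,c$ denote positive constants that may change from line to line. We write $e(\cdot)$ for the standard character of $\mathbb R/\mathbb Z$, and reserve $\pi$ for the price.

**Definition 1.** Let $\mathbb U$ be a finite alphabet and $\delta>0$. A random word $w=w_1\cdots w_m$ is a *$\delta$-source* if $\mathbb P(w_t=u\mid w_1,\dots,w_{t-1})\ge\delta$ for all $t$ and all $u\in\mathbb U$.

**Definition 2.** A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. A map is semialgebraic if its graph is.

We use three standard facts; see [22, Chapter 2] and [23, Chapter 1]. A *place* $v$ of a number field $\mathbb K$ gives an absolute value $|\cdot|_v$, Archimedean or $p$-adic, with completion $\mathbb K_v$.

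- **(F1)** A semialgebraic map on $\mathbb R^n$ is $C^1$ off the zero set of some non-zero polynomial. The boundary of a semialgebraic set lies in such a zero set. A continuous semialgebraic function on a closed semialgebraic set has polynomial growth.
- **(F2)** (Kronecker.) If $\lambda\in\mathbb K$ is neither zero nor a root of unity, then $|\lambda|_v>1$ for some $v$.
- **(F3)** (From the product formula.) Fix a finite set $S$ of places. If $a\ne0$ satisfies $|a|_v\le M$ on $S$, with $M\ge1$, and $|a|_v\le1$ elsewhere, then $|a|_v\ge M^{-C}$ for all $v$. Here $C$ depends only on $\mathbb K$ and $S$.

There are $N$ agents. At time $k$, agent $i$ chooses an action $u_i(k)$ from a finite set $\mathbb A_i$ and produces the output $y_i(u_i(k))$. The profile $u(k)$ lies in $\mathbb U=\prod_i\mathbb A_i$.

The state is $x=(s,z)\in\mathbb X=\mathbb U^\ell\times\mathbb R^n$, where $s(k)$ lists the $\ell\ge1$ profiles preceding time $k$. The filter and controller are

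$$z(k+1)=Az(k)+b(u(k)),\qquad \pi(k)=\mathcal C(s(k),z(k)).\tag{1}$$

The price may be a vector. The map $b:\mathbb U\to\mathbb R^n$ is arbitrary. It can contain the reference and the exact flows, voltages and losses of the AC model.

We take $A$ invertible. This loses nothing, because the nilpotent part of a linear system is, after finitely many steps, a function of the last few profiles and can be stored in $s$.

## IV. The Closed Loop as Iterated Random Functions

Given the past, the agents act independently, and agent $i$ chooses $a$ with probability $p_{ia}(s(k),\pi(k))$. Thus the profile $u$ is chosen with probability

$$q_u(x)=\prod_{i=1}^N p_{i u_i}(s,\mathcal C(x)).$$

We write $\mathbb P_x$ for the law of the loop started at $x$, and $\mathbb P_x(w)$ for the probability that its first profiles spell the word $w$. A word of length $m$ takes $z$ to $A^mz+Z(w)$, where

$$Z(w)=\sum_{t=1}^m A^{m-t}b(w_t).\tag{2}$$

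### A. Our Objective

As in [1], the loop is *predictable* if the time averages of the price and of each output converge almost surely to constants independent of the initial state. The limit for agent $i$ is denoted $\bar r_i$. The loop is *fair* to a group of agents if their limits coincide. An invariant probability measure is *attractive* if the law of $x(k)$ converges weakly to it from every initial law.

Our assumptions are as follows.

- **(A1) Pricing and responses.** Each $\mathcal C(s,\cdot)$ is bounded and semialgebraic. Each $p_{ia}(s,\cdot)$ is bounded away from zero, and is Lipschitz on each piece of a finite semialgebraic partition of the price space.
- **(A2) Poles.** The matrix $A$ is invertible and $\sup_{k\ge0}\|A^k\|<\infty$. Its eigenvalues are algebraic, and none is a root of unity.
- **(A3) Controllability.** The vectors $A^t(b(u)-b(u'))$, for $t\ge0$ and $u,u'\in\mathbb U$, span $\mathbb R^n$.
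- **(A4) Moment bound.** There are $a,K_0>0$ and $\gamma\in(0,1)$ such that, for all $x=(s,z)$ and $k$,
$$\mathbb E_x e^{a|z(k)|}\le K_0\big(1+\gamma^k e^{K_0|z|}\big).$$

No arithmetic condition is placed on $b$, $\mathcal C$ or the probabilities. If $A$ is Schur, (A4) is automatic: $|z(k)|\le C+C\gamma^k|z|$, and $e^{\gamma^kt}\le1+\gamma^ke^t$ by convexity.

### B. Motivating Negative Results

Roots of unity cannot be admitted in general. An integrator with integer errors conserves $z$ modulo $1$, which is the obstruction found in [2].

Some regularity is also needed. Stenflo [7] gives two affine contractions with positive continuous probabilities and more than one invariant measure.

Finally, controllability is necessary.

**Proposition 1.** *If (A2) holds and (A3) fails, some bounded semialgebraic pricing rule is not predictable.*

*Proof.* Let $R\ne\mathbb R^n$ be the span in (A3). Fix a profile $u_0$ and put $z_0=(I-A)^{-1}b(u_0)$. The class of $z-z_0$ in $\mathbb R^n/R$ evolves by an invertible linear map, whatever the agents do. The indicator of $z\in z_0+R$ is therefore constant along trajectories. Take it as the price. ∎

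## V. The Main Result

**Theorem 1.** *Assume (A1)–(A4).*

1. *The closed loop has a unique invariant probability measure $\mu$, and $\mu$ is attractive.*
2. *Let $\varphi:\mathbb X\to\mathbb R$ be bounded, measurable, and continuous off the zero set of a non-zero polynomial in $z$. From every initial state, almost surely,*
$$\frac1k\sum_{t<k}\varphi(x(t))\longrightarrow\int\varphi\,d\mu .$$
*In particular, the loop is predictable, with*
$$\bar r_i=\int\sum_{a\in\mathbb A_i}y_i(a)\,p_{ia}(s,\mathcal C(x))\,\mu(dx).$$
*It is fair to agents with the same actions, outputs and probability functions, wherever they are connected.*
3. *If $A$ is Schur, then $|\mathbb E_x\varphi(x(k))-\int\varphi\,d\mu|\le C\operatorname{Lip}(\varphi)e^{-ck}$ for Lipschitz $\varphi$, with constants uniform for $x$ in any bounded set.*

Here $\mathbb U^\ell$ carries the discrete metric. Together with Proposition 1, the theorem gives an exact criterion.

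**Corollary 1.** *Let $A$ be invertible and Schur, with algebraic eigenvalues. The loop is predictable for all pricing rules and responses satisfying (A1) if and only if (A3) holds.*

Subsection A shows that the state is rarely near a given algebraic hypersurface, however the probabilities depend on the past. Subsection B derives estimates for the closed loop. Subsection C brings two nearby trajectories closer without using contraction on the unit circle. Subsection D completes the proof.

### A. Anti-Concentration under Adversarial Bias

**Theorem 2.** *Let $A\in GL_n(\mathbb C)$ have algebraic eigenvalues, none a root of unity. Fix $b:\mathbb U\to\mathbb C^n$, a degree $d$, and $\delta>0$. There are $C,c>0$ such that*

$$\mathbb P\Big(|F(Z(w))|<e^{-Cm}\max_{w'\in\mathbb U^m}|F(Z(w'))|\Big)\le Ce^{-cm}\tag{3}$$

*for every $m\ge1$, every $\delta$-source $w$ of length $m$, and every polynomial $F$ of degree at most $d$.*

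This fails for $A=1$ and $b=\pm1$, since a walk biased towards zero is at zero with non-vanishing probability at even times.

**Lemma 1.** *Over a field of characteristic zero, let $A$ be invertible, let $b(u_0)=0$ for some $u_0$, and let the vectors $A^tb(u)$ span. For each $d$ there is $m_0$ such that no non-zero polynomial of degree at most $d$ vanishes on $Z(\mathbb U^m)$ when $m\ge m_0$.*

*Proof.* Prefixing $u_0$ shows that the sets $Z(\mathbb U^m)$ increase. Let $\Sigma$ be their union. By finite dimensionality, it suffices to show that no non-zero polynomial vanishes on $\Sigma$.

Suppose $F$ is one of least degree. Both $A^{t+1}\Sigma$ and $A^tb(u)+A^{t+1}\Sigma$ lie in $\Sigma$. Hence $G=F(\cdot+A^tb(u))-F$ is such that $G\circ A^{t+1}$ vanishes on $\Sigma$. Its degree is lower, so $G=0$. Thus $F$ is invariant under translation by a spanning set of vectors. It is therefore constant, and so zero. ∎

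Write $\|F\|$ for the largest absolute value of a coefficient. Over $\mathbb R$ or $\mathbb K_v$, equivalence of norms turns Lemma 1 into

$$\max_{w\in\mathbb U^m}|F(Z(w))|\ge c\|F\|\qquad(m\ge m_0).\tag{4}$$

The same holds for vector-valued polynomials.

*Proof of Theorem 2.* First let $\mathbb K$ be a number field containing the eigenvalues of $A$, and suppose that $A$ and $b$ have entries in $\mathbb K$. We prove two statements for all such systems, by induction on $n$.

- **(E)** If $F$ has degree at most $d$ and coefficients in $\mathbb K$, and does not vanish on all of $Z(\mathbb U^m)$, then $\mathbb P(F(Z(w))=0)\le Ce^{-cm}$.
- **(V)** For each place $v$, inequality (3) holds for $|\cdot|_v$ and coefficients in $\mathbb K_v$, with constants that may depend on $v$.

Both are trivial for $n=0$. It suffices to consider large $m$.

*Step 1: (E) implies (V).* Let $V(w)$ be the vector of all monomials of degree at most $d$ in $Z(w)$. Any minor formed from such vectors has size at most $e^{Cm}$ at a fixed finite set of places, and at most $1$ elsewhere. By (F3), a non-zero minor has size at least $e^{-Cm}$ at $v$.

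Let $w_*$ maximise $|F(Z(w))|_v$, with maximum $M>0$. Let $W$ be the set of words with $|F(Z(w))|_v<e^{-C'm}M$. Suppose that $V(w_*)$ lies in the $\mathbb K$-span of $V(W)$. Cramer's rule expresses it through boundedly many vectors of $V(W)$, with coefficients of size at most $e^{Cm}$. Then $M\le Ce^{(C-C')m}M$, which is false for large $C'$.

So some $\mathbb K$-linear functional annihilates $V(W)$ but not $V(w_*)$. Apply (E) to the corresponding polynomial.

*Step 2: (V) in lower dimensions implies (E).* Subtract $b(u_0)$ from $b$, translate $F$ accordingly, and restrict to the span of the $A^tb(u)$. We may thus assume the hypotheses of Lemma 1, with $F\ne0$ and $n\ge1$.

By (F2), some eigenvalue has $|\lambda|_v>1$ at some place $v$. All sizes in this step refer to $v$. Split the space into the sum of the generalised eigenspaces with $|\lambda|_v>1$ and the sum of the others. Write $A=(A_+,A_-)$, and similarly for $b$ and $Z$. The minus system has dimension less than $n$, satisfies the hypotheses of Lemma 1, and has $|Z_-(w)|\le m^C$.

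For any finite word put $\sigma(w)=\sum_tA_+^{-t}b_+(w_t)$. These vectors are uniformly bounded, and

$$Z_+(w)=A_+^{|w|}\sigma(w),\qquad |\sigma(ww')-\sigma(w)|\le Ce^{-c|w|}.\tag{5}$$

Apply (4) to the system $(A_+^{-1},A_+^{-1}b_+)$, append copies of $u_0$, and use (5). We obtain $h_0$ and $c_0>0$ with the following property. Every non-zero vector-valued polynomial $G$ of degree at most $d$ has an *escape word* $w^G$ of length $h_0$, such that

$$\|G(\sigma(w^Gw'))\|\ge c_0\|G\|\quad\text{for all words }w'.$$

Now define

$$G_j(y)=F\big(A_+^m(\sigma(w_1\cdots w_j)+A_+^{-j}y),\ \cdot\ \big).$$

This is a non-zero polynomial in $y$ whose values are polynomials on the minus space. It is determined by the first $j$ letters. At each of $j=0,h_0,2h_0,\dots$, the next letters spell its escape word with conditional probability at least $\delta^{h_0}$. Outside an event of probability $Ce^{-cm}$, this happens for some $j$ with $j+h_0\le m/4$.

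Put $h=\lfloor m/2\rfloor$ and $H=F(A_+^m\sigma(w_1\cdots w_h),\cdot)$. For a successful $j$ we have

$$H=G_j(\sigma(w_{j+1}\cdots w_h)),\qquad F(Z_+(w),\cdot)=G_j(\sigma(w_{j+1}\cdots w_m)).$$

Thus $\|H\|\ge c_0\|G_j\|>0$, and (5) gives $\|F(Z_+(w),\cdot)-H\|\le Ce^{-cm}\|H\|$. If also $F(Z(w))=0$, then for a fixed $c'>0$,

$$H\ne0\quad\text{and}\quad |H(Z_-(w))|\le e^{-c'm}\|H\|.\tag{6}$$

It remains to bound the probability of (6). Let $k=\lfloor\varepsilon m\rfloor$ with $\varepsilon<1/2$, and condition on all but the last $k$ letters. This fixes $H$. The remaining word $w''$ is a $\delta$-source, and $Z_-(w)=y+Z_-(w'')$ with $y$ fixed and $|y|\le m^C$. Hence $\|H(y+\cdot)\|\ge m^{-C}\|H\|$. By (4) and (V) for the minus system,

$$|H(Z_-(w))|\ge e^{-Ck}m^{-C}\|H\|$$

except with conditional probability $Ce^{-ck}$. For a sufficiently small fixed $\varepsilon$, this excludes (6). The induction is complete.

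*Step 3: arbitrary complex data.* Write $A=SJS^{-1}$, with the Jordan form $J$ defined over a number field $\mathbb K\subset\mathbb C$ containing $\sqrt{-1}$. Then $Z(w)$ is a fixed complex-linear function of

$$\widetilde Z(w)=\Big(\sum_{t:\,w_t=u}J^{m-t}\Big)_{u\in\mathbb U}.$$

This has the form (2) over $\mathbb K$, with left multiplication by $J$ as its matrix. Apply (V) to it at the given complex place. ∎

### B. Estimates for the Closed Loop

From now on assume (A1)–(A4), and let $\delta>0$ be a lower bound for all $q_u$. Translate $z$ so that $b(u_0)=0$ for a fixed profile $u_0$. Put $s_0=(u_0,\dots,u_0)$, $x_0=(s_0,0)$ and $B_\theta=\{(s_0,z):|z|<\theta\}$.

By (A2) we can choose an inner product and an orthogonal invariant splitting $\mathbb R^n=E_c\oplus E_s$, with $A_c$ orthogonal and $\|A_s\|<1$. In particular, $\|A\|\le1$. These choices only change the constants in (A4).

**Lemma 2.** *For each non-zero polynomial $F$, uniformly in $x$, $k$ and $\varepsilon>0$,*

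$$\mathbb P_x(|F(z(k))|\le\varepsilon)\le C(\varepsilon^c+e^{-ck}).\tag{7}$$

*There are also $C_2\ge1\ge c_2>0$ such that, for all $x$, unit vectors $\xi$ and reals $t$, the word $w$ of the first $m$ profiles satisfies*

$$\mathbb P_x\big(|\langle\xi,Z(w)\rangle-t|\le e^{-C_2m}\big)\le Ce^{-c_2m}.\tag{8}$$

*Proof.* Given the history up to time $k-m$, we have $z(k)=y+Z(w)$ for a $\delta$-source $w$. The polynomials $F(y+\cdot)$ and $F$ have the same top-degree part. So (3) and (4) give $\mathbb P_x(|F(z(k))|<ce^{-Cm})\le Ce^{-cm}$ for $m_0\le m\le k$. Taking $m=\min\{k,\lfloor\log(1/\varepsilon)/(2C)\rfloor\}$ yields (7). Applying (3) and (4) to $\langle\xi,\cdot\rangle-t$ yields (8). ∎

**Lemma 3.** *There are a non-zero polynomial $f$ and $K\ge1$ such that $\mathcal C$ is continuous off $\{f=0\}$ and, whenever $f(z)\neq0$,*

$$\sum_u|q_u(s,z)-q_u(s,z')|\le\omega(z)^K|z-z'|,\qquad \omega(z)=2+|z|+\frac1{|f(z)|}.$$

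*Proof.* By (F1), choose $f$ so that, off $\{f=0\}$, each $\mathcal C(s,\cdot)$ is $C^1$ and the piece of the partition containing its value is locally constant. Apply the growth bound in (F1) on the closed set $\{(z,t):tf(z)=1\}$. It gives $\|D_z\mathcal C\|\le\omega^C$.

If $|z-z'|\le\omega(z)^{-K'}$ with $K'$ large, then $|f|\ge|f(z)|/2$ and $\omega\le2\omega(z)$ along the segment from $z$ to $z'$. The price stays in one piece, and (A1) gives the bound. Otherwise, use that the left side is at most $2$. ∎

Set $\omega=\infty$ on $\{f=0\}$. By (7) and (A4), there is $c_1\in(0,1]$ such that

$$\mathbb P_x(\omega(z(k))>M)\le C_x(M^{-c_1}+e^{-c_1k}),\tag{9}$$

where $C_x$ is bounded on bounded sets.

**Lemma 4.** *For every bounded set and every $\theta>0$, there is $k_0$ such that each state of the set is taken into $B_\theta$ by some word of length $k_0$.*

*Proof.* Let $G$ be the compact abelian group obtained as the closure of the powers of $A_c$. Let $\Gamma\subset E_c$ be the closure of the set of finite sums $\sum_{t\ge1}A_c^{-t}b_c(w_t)$. Each element of $G$ is approximated by $A_c^{-t}$ with $t$ arbitrarily large. Hence $\Gamma$ is the closed additive semigroup generated by $Gb_c(\mathbb U)$.

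The identity component $G^\circ$ is a torus of finite index in $G$. It fixes no non-zero vector, since no eigenvalue is a root of unity. For a large prime $p$, all its weights are non-trivial on its $p$-torsion subgroup, so the images of any vector under that subgroup sum to zero. Thus $\Gamma=-\Gamma$, and $\Gamma$ is a closed subgroup.

Its identity component $\Gamma^\circ$ is a linear subspace. For $y\in\Gamma$ and $g\in G^\circ$, connectedness gives $gy-y\in\Gamma^\circ$. Averaging over $g$ gives $y\in\Gamma^\circ$. So $\Gamma$ is an invariant subspace, and (A3) implies $\Gamma=E_c$.

Approximating $-z_c$ by one of these sums gives a word that makes the $E_c$-component arbitrarily small. Appending copies of $u_0$ then leads into $B_\theta$. Since $B_\theta$ is open and preserved by $u_0$, compactness gives a common length. ∎

**Lemma 5.** *For every $\varepsilon>0$ there is $\theta>0$ such that, for all large $m$, some $W_m\subset\mathbb U^m$ satisfies $\mathbb P_{x_0}(W_m)\ge1/2$ and*

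$$\mathbb P_x(w)\ge e^{-\varepsilon m}\,\mathbb P_{x_0}(w)\qquad(x\in B_\theta,\ w\in W_m).$$

*Proof.* Let $z(t)$ be driven by $w$ from $x_0$. By Lemma 3,

$$\log\frac{\mathbb P_{x_0}(w)}{\mathbb P_x(w)}\le\frac1\delta\sum_{t<m}\min\{1,\theta\,\omega(z(t))^K\}.$$

By (9), the right side has $\mathbb P_{x_0}$-mean at most $\varepsilon m/2$ when $\theta$ is small and $m$ is large. Apply Markov's inequality. ∎

**Lemma 6.** *Let $\xi\in E_c$, $g\in\mathbb R^n$ and $M\ge2$ satisfy $|\langle\xi,g\rangle|\ge1$ and $|\xi||g|\le M$. Then $\operatorname{dist}(\langle\xi,A^tg\rangle,\mathbb Z)\ge c$ for some $0\le t\le C\log M$.*

*Proof.* The matrix $A_c$ is annihilated by a square-free integer polynomial $\Phi$, of degree $d$ say, whose roots are neither zero nor roots of unity. Suppose that $\langle\xi,A^tg\rangle$ is within $c$ of an integer $n_t$ for all $t<\tau+d$. If $c$ is small in terms of $\Phi$, these integers satisfy the recurrence with characteristic polynomial $\Phi$. Also $n_0\ne0$ and $|n_t|\le2M$.

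For a root $\lambda$, write $\Phi(X)/(X-\lambda)=\sum_i\phi_iX^i$ and $\Lambda_t=\sum_i\phi_in_{t+i}$. Then $\Lambda_\tau=\lambda^\tau\Lambda_0$. The polynomials $\Phi(X)/(X-\lambda)$ form a basis in degrees below $d$, so $\Lambda_0\ne0$ for some root.

For that root, choose a place of the splitting field with $|\lambda|_v>1$. We have $|\Lambda_\tau|_v\le CM$, and $|\Lambda_0|_v\ge(CM)^{-C}$ by (F3). Hence $\tau\le C\log M$. ∎

### C. Coupling without Contraction

Many words of length $m$ have almost the same effect on $z$. Exchanging them barely changes the probabilities of later actions, but it shifts the state slightly. We show that many such exchanges can absorb a small difference between two initial states.

Fix the constants

$$\alpha=\frac{c_2}{2n},\qquad\beta=\frac{\alpha}{4K},\qquad\kappa=\frac{c_1\beta}{2},\qquad L=(n+1)C_2+1.$$

Let $J=\lceil e^{\kappa m}\rceil$ and $T=T_m=3m^2J$. Divide the times $0\le t<T$ into $J$ *rounds* of length $3m^2$. Round $j$, for $0\le j<J$, contains the *block* of times $t_j\le t<t_j+m$, where

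$$t_j=3m^2j+m^2+\tau_j.$$

The offsets $\tau_j$ are independent and uniform on $\{0,\dots,m^2-1\}$. Any given time lies in a block with probability at most $1/m$. Put

$$\operatorname{Bad}_m(x)=\mathbb P_x\big(\omega(z(t))>e^{\beta m}\text{ or }|z(t)|>m^{3/2}\text{ for some }t<T\big).$$

**Proposition 2.** *Let $m$ be large, and let $x=(s,z)$ and $x'=(s,z')$ satisfy $|z-z'|\le e^{-Lm}$. The two loops and the offsets can be coupled so that, except with probability $Ce^{-cm}+C\operatorname{Bad}_m(x)$:*

1. *$s(t)=s'(t)$ and $|z(t)-z'(t)|\le Ce^{-cm}$ at all times $t<T$ outside the blocks;*
2. *$s(T)=s'(T)$ and $|z(T)-z'(T)|\le e^{-L(m+1)}$.*

*Proof. Step 1: a rounded loop.* Put $\rho=e^{-\alpha m}$, and let $[\cdot]$ denote rounding to $\rho\mathbb Z^n$ in orthonormal coordinates. The *label* of a word $w\in\mathbb U^m$ consists of $[Z(w)]$ and its last $\ell$ letters. Since $|Z(w)|\le Cm$, there are at most $Cm^ne^{c_2m/2}$ labels.

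Define a law $\mathbb Q$ as follows. Draw the offsets and run the loop from $x$, with state $\hat x=(s,\hat z)$. The only change is that, after the word $w^{(j)}$ of block $j$, we set

$$\hat z(t_j+m)=A^m\hat z(t_j)+[Z(w^{(j)})].$$

The true state driven by the same profiles satisfies $|z(t)-\hat z(t)|\le\Delta:=\sqrt nJ\rho$, which is exponentially small.

Couple the profiles with those of $\mathbb P_x$ maximally, one step at a time. By Lemma 3, for any offsets, the total variation distance between the two laws of the profiles is at most

$$\operatorname{Bad}_m(x)+Te^{K\beta m}\Delta\le\operatorname{Bad}_m(x)+Cm^2e^{-\alpha m/2}.\tag{10}$$

Here we used $\kappa\le\alpha/8$. Since $e^{-Lm}\le\Delta$, the same bound holds between $\mathbb P_x$ and $\mathbb P_{x'}$. It therefore suffices to couple two profile sequences of law $\mathbb Q$, and to drive $x$ by one and $x'$ by the other.

Let $\mathcal G$ record the offsets, the labels and the profiles outside the blocks. It determines $\hat x(t)$ outside the blocks and at each $t_j$. The probability of a profile sequence is thus a $\mathcal G$-measurable factor times $\prod_j\mathbb P_{\hat x(t_j)}(w^{(j)})$. Consequently, *given $\mathcal G$, the block words are independent*, and $w^{(j)}$ has law $\mathbb P_{\hat x(t_j)}$ conditioned on its label.

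We give both sequences the same value of $\mathcal G$. Outside the blocks, the two true states then have the same $s$ and differ by at most $e^{-Lm}+2\Delta$. This proves assertion 1.

At least $m^2/2$ common profiles follow the last block. So the $E_s$-components at time $T$ differ by at most $e^{-L(m+1)}/2$. If $E_c=0$, we are done. Otherwise, the $E_c$-component of $z(T)-\hat z(T)$ is

$$S=\sum_jA_c^{T-t_j-m}\big(Z(w^{(j)})-[Z(w^{(j)})]\big)_c,\qquad |S|\le\Delta\le1.$$

*Step 2: Fourier decay.* Fix $\xi\in E_c$ with $e^{C_2m}\le|\xi|\le e^{2Lm}$. Put

$$\phi_j(w)=e\big(\langle\xi,A^{T-t_j-m}Z(w)\rangle\big),\qquad \chi_j=\big|\mathbb E_{\mathbb Q}[\phi_j(w^{(j)})\mid\mathcal G]\big|.$$

Then $|\mathbb E_{\mathbb Q}[e(\langle\xi,S\rangle)\mid\mathcal G]|=\prod_j\chi_j$. Each $\chi_j$ depends only on $\tau_j$, $\hat x(t_j)$ and the label of block $j$.

Let $I_j$ be the indicator of $|\hat z(3m^2j)|\le m^{3/2}+1$, and let $\mathcal F_j$ be the history before round $j$. We claim that

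$$\mathbb E_{\mathbb Q}[1-\chi_j\mid\mathcal F_j]\ge c\,m^{-2}e^{-\kappa m/2}\quad\text{when }I_j=1.\tag{11}$$

Take $\theta$ and $W_m$ from Lemma 5 with $\varepsilon=\kappa/2$. Take $k_0$ from Lemma 4 for the set $\{e^{a|z|}\le4K_0\}$. From the start of the round until $t_j$, the process $\hat x$ is the true loop. If $I_j=1$, then (A4) puts it in that set at time $t_j-k_0$ with probability at least $1/2$. Hence, for every value of $\tau_j$,

$$\mathbb Q(\hat x(t_j)\in B_\theta\mid\mathcal F_j,\tau_j)\ge\delta^{k_0}/2.\tag{12}$$

Let $\nu$ be the restriction of $\mathbb P_{x_0}$ to $W_m$. For two words in the same label class $\mathcal L$ with $\nu(\mathcal L)>0$, put $\Theta(w,w')=\nu(w)\nu(w')/\nu(\mathcal L)$. Put $\Theta=0$ on all other pairs. Its total mass is at least $1/2$. Given $\tau_j$ and $\hat x(t_j)=\bar x\in B_\theta$, the mean of $1-\chi_j^2$ equals

$$\sum_{\mathcal L}\min_{\zeta\in\mathbb C}\sum_{w\in\mathcal L}\mathbb P_{\bar x}(w)|\phi_j(w)-\zeta|^2\ \ge\ \frac{e^{-\kappa m/2}}2\sum_{w,w'}\Theta(w,w')|\phi_j(w)-\phi_j(w')|^2.\tag{13}$$

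The inequality follows from Lemma 5 and the two-sample formula for a variance.

Write $T-t_j-m=k_j+i$, where $i=m^2-1-\tau_j$ is uniform on $\{0,\dots,m^2-1\}$ and $k_j$ is deterministic. Put $\xi'=(A^*)^{k_j}\xi$, so that $\xi'\in E_c$ and $|\xi'|=|\xi|$. For a pair of words put $g=Z(w)-Z(w')$.

By (8), the pairs with $|\langle\xi',g\rangle|<1$ have $\Theta$-mass at most $Ce^{-c_2m}$ in each label class. Their total mass is at most $Cm^ne^{-c_2m/2}\le1/4$. Every other pair in the support of $\Theta$ has $|g|\le1$, so Lemma 6 applies with $M=e^{2Lm}$. For some $i\le Cm<m^2$, it gives $|\phi_j(w)-\phi_j(w')|\ge c$.

The last sum in (13) therefore has average at least $cm^{-2}$ over $\tau_j$. With (12) and $1-\chi_j\ge(1-\chi_j^2)/2$, this proves (11). Put $I=\prod_jI_j$. Conditioning round by round gives

$$\mathbb E_{\mathbb Q}\Big[I\prod_j\chi_j\Big]\le\exp\big(-cm^{-2}e^{\kappa m/2}\big).\tag{14}$$

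*Step 3: absorbing the difference.* Let $Y$ be an independent random vector in $E_c$ with a Schwartz density whose Fourier transform is supported in the unit ball. Put $\eta=e^{-2Lm}$, and let $h$ be the conditional density of $S+\eta Y$ given $\mathcal G$. Let $D$ be the result of applying $A_c$ to $(z'-z)_c$ a total of $T$ times, so that $|D|\le e^{-Lm}$.

Fourier inversion gives

$$\|h-h(\cdot-D)\|_\infty\le C|D|\int_{|\xi|\le1/\eta}|\xi|\prod_j\chi_j(\xi)\,d\xi.$$

Use the bound $1$ on the product when $|\xi|<e^{C_2m}$, and (14) otherwise. Then

$$\mathbb E_{\mathbb Q}\big[I\,\|h-h(\cdot-D)\|_\infty\big]\le Ce^{-Lm}\big(e^{(n+1)C_2m}+1\big)\le Ce^{-m}.$$

Both densities have mass at most $C\eta$ outside the ball of radius $3$, so the same estimate holds in $L^1$. Moreover, $\mathbb Q(I=0)\le2\operatorname{Bad}_m(x)+Ce^{-cm}$ by (10).

Conditionally on $\mathcal G$, we can therefore couple two copies of the block words and of $Y$ so that

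$$S+\eta Y=S'+\eta Y'+D,$$

with overall failure probability at most $Ce^{-cm}+C\operatorname{Bad}_m(x)$. On this event, $z_c(T)-z_c'(T)=\eta(Y'-Y)$. Its norm is at most $e^{-L(m+1)}/2$ except with probability $Ce^{-Lm}$. This proves assertion 2. ∎

### D. Proof of Theorem 1

*Existence.* By (A4), the time-averaged laws of the loop started at $x_0$ are tight. Let $\mu$ be a weak limit point. For each non-zero polynomial $F$, inequality (7) gives $\mu(|F|<\varepsilon)\le C\varepsilon^c$, and so

$$\mu(F=0)=0.\tag{15}$$

For bounded continuous $\varphi$, the function $x\mapsto\mathbb E_x\varphi(x(1))$ is continuous off $\{f=0\}$, hence $\mu$-almost everywhere. We may therefore pass to the limit in the usual averaging argument, and $\mu$ is invariant.

*A regular point.* Since $A$ is invertible, each polynomial $f(A^{|w|}z+Z(w))$ is non-zero. By (15), there is $x_*\in\operatorname{supp}\mu$ that no word, including the empty one, takes into $\{f=0\}$. Every function $x\mapsto\mathbb P_x(w)$ is continuous at $x_*$.

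Let $B_*$ be any open ball around $x_*$. By the construction of $\mu$, some word takes $x_0$ into $B_*$. The same word takes a sufficiently small $B_\theta$ into $B_*$.

*Local coupling.* Fix $\varepsilon>0$ and a large $m_1$. Start two loops in a small ball $B_*$, and couple their first $m_1$ profiles maximally. Then apply Proposition 2 successively with $m=m_1,m_1+1,\dots$. After any failed stage, continue independently. Each marginal is the true loop, because each stage has the correct conditional law given its past.

Stage $m$ begins at a deterministic time $k\ge m$. By (9) and (A4),

$$\mathbb E\operatorname{Bad}_m(x(k))\le CT_m\big(e^{-c_1\beta m}+e^{-am^{3/2}}\big)\le Cm^2e^{-\kappa m}.$$

Choose $m_1$ so that the failure probabilities of the stages sum to less than $\varepsilon/2$. Then choose $B_*$ of diameter at most $e^{-Lm_1}$, and so small that the first $m_1$ profiles agree with probability at least $1-\varepsilon/2$.

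*Global coupling.* From arbitrary $x,x'$, run two independent loops until both lie in $B_*$. By (A4), at any sufficiently late time both lie in a fixed bounded set with probability at least $1/4$. By Lemma 4, the probability of ever reaching $B_*\times B_*$ is thus bounded below, uniformly in $x,x'$. By Lévy's zero–one law it equals one. Then start the local coupling.

With probability at least $1-\varepsilon$, the distance between $x(k)$ and $x'(k)$ tends to zero along the times outside the blocks. Blocks fill a fraction $1/(3m)$ of each round of stage $m$, so they have density zero. Also, the probability that time $k$ lies in a block tends to zero as $k\to\infty$.

*Part 1.* For bounded Lipschitz $\varphi$, the coupling gives

$$\limsup_k|\mathbb E_x\varphi(x(k))-\mathbb E_{x'}\varphi(x(k))|\le2\varepsilon\|\varphi\|_\infty.$$

As $\varepsilon$ is arbitrary, the difference tends to zero. Integrating $x'$ against $\mu$, and $x$ against any initial law, shows that $\mu$ is attractive. It is therefore unique.

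*Part 2.* Being unique, $\mu$ is ergodic. By Birkhoff's theorem, there is a state $x'$ from which the empirical measures almost surely converge weakly to $\mu$. The coupling transfers this convergence to any $x$ with probability at least $1-\varepsilon$, hence almost surely. By (15), convergence extends to the stated functions $\varphi$.

These functions include the coordinates of the price, by Lemma 3. They also include the outputs, since $u(k)$ is part of $s(k+1)$. Invariance of $\mu$ gives the formula for $\bar r_i$, and the formula gives fairness.

*Part 3.* Now $\|A\|<1$. For large $R$, the set $\mathbb U^\ell\times\{|z|\le R\}$ is forward invariant and carries $\mu$. Start two loops in it and couple their profiles maximally at every step. Let $\tau$ be the first time they differ. By Lemma 3 and (9), for $j\ge\ell$,

$$\mathbb P(\tau=j)\le\mathbb E\min\{1,2R\|A\|^j\omega(z(j))^K\}\le Ce^{-cj}.$$

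Choose $j_0\ge\ell$ so that these bounds sum to at most $1/4$ over $j\ge j_0$. Choose $B_*$ so small that, from any two of its points, the first $j_0$ profiles agree with probability at least $3/4$.

A single word takes the whole invariant set into $B_*$, and both loops follow it with probability bounded below. Hence $\mathbb P(\tau=\infty)\ge c$ uniformly. For small $\vartheta>0$ it follows that $\mathbb E[e^{\vartheta(\tau+1)};\tau<\infty]\le1-c/2$.

By the strong Markov property, the time of the last disagreement has a uniformly bounded exponential moment. After that time the states approach each other geometrically. Their expected distance at time $k$ is therefore at most $Ce^{-ck}$. Integrating $x'$ against $\mu$ finishes the proof. ∎

## VI. Two Test Cases

### A. Optimisation-Based Pricing with a Lag Filter

Let $P(u)$ be the aggregate active power and $\operatorname{loss}(u)$ the AC losses. A lag controller with a moving-average filter, as simulated in [1], has the form

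$$x_c(k+1)=\lambda x_c(k)+r-\tfrac12\big(P(u(k))+P(u(k-1))\big)-\operatorname{loss}(u(k)),$$

with reference $r$ and $\lambda=0.99$. The variable $z(k)=x_c(k)-P(u(k-1))/(2\lambda)$ satisfies (1), with

$$A=\lambda,\qquad b(u)=r-\tfrac12(1+\lambda^{-1})P(u)-\operatorname{loss}(u).$$

Assumption (A3) only says that $b$ is not constant. The logistic responses of [1] satisfy (A1).

Now set the price by an ACOPF or a finite-horizon MPC problem with polynomial cost and constraints, parametrised by the state. Rectangular voltage coordinates make the AC equations polynomial, and finitely many integer decisions are allowed. Break ties by a semialgebraic rule, use a default price when there is no optimiser, and cap the price.

The resulting map is semialgebraic by the Tarski–Seidenberg theorem [22]. Theorem 1 gives predictability and exponential convergence, wherever the jumps of the price lie. Static deadbands, tiered tariffs and threshold responses are covered in the same way.

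### B. A Resonant Controller That Is Not Incrementally Stable

Identify $\mathbb R^2$ with $\mathbb C$. Let $A$ be multiplication by $\lambda=(3+4\sqrt{-1})/5$, which has modulus one and is not an algebraic integer. Take $b(u)=r-P(u)$. Use the relay price $\pi=1$ if $\operatorname{Re}(\lambda z)\ge0$, and $\pi=-1$ otherwise.

Suppose that the probabilities are positive and depend only on the price, and that the mean of $P$ is $P_0+P_1\pi$ with $P_1>0$. Then (A1)–(A3) hold. With $\vartheta=\arg(\lambda z)$, the expected increment of $|z|$ is

$$(r-P_0)\cos\vartheta-P_1|\cos\vartheta|+O(1/|z|).$$

Over a fixed number $k_0$ of steps and for large $|z|$, the angle follows an irrational rotation up to an error $O(1/|z|)$. By uniform equidistribution, for large $k_0$ the $k_0$-step drift of $|z|$ is at most $-P_1k_0/2$ outside a bounded set.

The increments of $|z|$ are bounded. Hence $\mathbb E_xe^{a|z(k_0)|}\le\gamma e^{a|z|}+C$ for some small $a>0$ and some $\gamma<1$, and iteration gives (A4).

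The loop is therefore uniquely ergodic and predictable. Yet its price is discontinuous, and two copies of its controller that receive the same inputs stay at a constant distance forever.

## VII. Conclusions and Further Work

Under (A1)–(A4), predictability needs neither a continuous pricing rule nor an incrementally stable controller. For Schur-stable linear memory with algebraic poles, one rank condition decides whether all the pricing rules and responses in (A1) are predictable.

The proofs do not cover transcendental poles, non-trivial Jordan blocks on the unit circle, or non-linear memory. The last case includes controllers that keep their previous price as a state, for example to enforce ramp limits or to hold the price inside a deadband. We also give no convergence rate when there are poles on the unit circle.
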